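# A short proof of existence and uniqueness for node and layer eigenvector centralities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tudisco, Arrigo and Gautier rank the nodes and layers of a multiplex network by solving a nonlinear system with exponents $\alpha,\beta>0$. Their main theorem says that, when $2/\beta<\alpha-1$, the system has exactly one normalized solution with a prescribed zero pattern. We give an elementary proof. Eliminating the layer scores leaves one order-preserving map, homogeneous of degree $(1+2/\beta)/\alpha<1$. A bounded increasing sequence then gives existence, and a comparison of two ratios gives uniqueness. No metric or fixed point theorem is needed. The proof uses a support condition that is automatic for undirected layers and implicit in the original argument. Without it there is no such solution, so the proof covers every tensor for which the theorem is true.

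**Key words.** multiplex network, eigenvector centrality, order-preserving map, Perron–Frobenius theory

## 1. Introduction

Eigenvector centrality [2] scores a node by the scores of its neighbours. In a multiplex network the same nodes are linked in several layers, and the layers need scores too. Tudisco, Arrigo and Gautier [12] obtain both kinds of score from one nonlinear system, whose solution they call the $f$-eigenvector centrality. Their main result [12, Theorem 4.1] shows that this centrality is well defined when the exponents of the system satisfy $2/\beta<\alpha-1$. It applies to every undirected multiplex with at least one edge, connected or not.

Their proof treats the node and layer vectors as two independent unknowns and builds a metric in which the joint update is a contraction. However, the layer vector is an explicit function of the node vector. After substituting it, the hypothesis on the exponents says exactly that the remaining map has degree less than one. Two short classical arguments then finish the proof, and we give both in full.

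One point about the statement needs care. In [12] it is printed for all nonzero non-negative tensors, and in that generality it fails (Example 4.2). The proof there takes for granted that the update preserves the prescribed zero pattern. We make this condition explicit. It holds for the undirected multiplexes studied in [12], and it is necessary for the conclusion, so no valid case is lost.

Section 2 fixes the notation, and Section 3 describes earlier proofs and the origin of the ideas used here. Section 4 contains the proof, followed by its consequences for the power iteration.

## 2. Background

Inequalities between vectors are entrywise. We write $\mathbf x\propto\mathbf y$ if $\mathbf x=c\,\mathbf y$ for some $c>0$. A map $h$ is *order-preserving* if $\mathbf x\le\mathbf y$ implies $h(\mathbf x)\le h(\mathbf y)$.

### Multiplex networks and the centrality model

A multiplex with $n$ nodes and $L$ layers is described by a nonzero tensor $\mathcal A\in\mathbb R_{\ge}^{n\times n\times L}$, where $\mathcal A_{ij\ell}$ is the weight of the edge from $i$ to $j$ in layer $\ell$. The layers are *undirected* if $\mathcal A_{ij\ell}=\mathcal A_{ji\ell}$ for all $i,j,\ell$. Given $\alpha,\beta>0$, the model of [12] asks for vectors $\mathbf x,\mathbf t$ such that

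$$
\sum_{j,\ell}\mathcal A_{ij\ell}\,x_jt_\ell=\mu\,x_i^{\alpha}\quad\text{for all } i,
\qquad
\sum_{i,j}\mathcal A_{ij\ell}\,x_ix_j=\lambda\,t_\ell^{\beta}\quad\text{for all }\ell,
\tag{2.1}
$$

for some $\mu,\lambda>0$. Define

$$
f_1(\mathbf x,\mathbf t)_i=\Big(\sum_{j,\ell}\mathcal A_{ij\ell}\,x_jt_\ell\Big)^{1/\alpha},
\qquad
f_2(\mathbf x)_\ell=\Big(\sum_{i,j}\mathcal A_{ij\ell}\,x_ix_j\Big)^{1/\beta}.
$$

Then (2.1) reads $f_1(\mathbf x,\mathbf t)\propto\mathbf x$ and $f_2(\mathbf x)\propto\mathbf t$. On non-negative vectors both maps are continuous and order-preserving, and

$$
f_1(a\mathbf x,b\mathbf t)=(ab)^{1/\alpha}f_1(\mathbf x,\mathbf t),
\qquad
f_2(a\mathbf x)=a^{2/\beta}f_2(\mathbf x)
\qquad(a,b>0).
\tag{2.2}
$$

### Zero patterns

Let
$$
\mathcal I=\Big\{i:\sum_{j,\ell}\mathcal A_{ij\ell}>0\Big\},\qquad
\mathcal J=\Big\{\ell:\sum_{i,j}\mathcal A_{ij\ell}>0\Big\}.
$$
Let $P_{\mathcal I}$ and $P_{\mathcal J}$ be the sets of non-negative vectors whose supports are exactly $\mathcal I$ and $\mathcal J$. As in [12], solutions are sought in
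$$
\mathcal S_{\mathcal A}=\{(\mathbf x,\mathbf t)\in P_{\mathcal I}\times P_{\mathcal J}:\ \|\mathbf x\|_1=\|\mathbf t\|_1=1\}.
$$

The *support condition* is

$$
f_1(\mathbf x,\mathbf t)\in P_{\mathcal I}\quad\text{and}\quad f_2(\mathbf x)\in P_{\mathcal J}
\qquad\text{for }(\mathbf x,\mathbf t)\in P_{\mathcal I}\times P_{\mathcal J}.
\tag{S}
$$

It is assumed implicitly in [12, (4.3)], where $g=(f_1/\|f_1\|_1,\ f_2/\|f_2\|_1)$ is introduced as a map from $\mathcal S_{\mathcal A}$ to itself.

For $(\mathbf x,\mathbf t)\in P_{\mathcal I}\times P_{\mathcal J}$, a term of either sum in (2.1) is positive exactly when $\mathcal A_{ij\ell}>0$ and $j\in\mathcal I$. Hence (S) holds for all such pairs as soon as it holds for one. It holds whenever every edge ends in $\mathcal I$. In particular, it holds if the layers are undirected or if every node has an outgoing edge.

## 3. Related works

### Proofs by contraction

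The proof in [12] equips $\mathcal S_{\mathcal A}$ with a weighted sum of two Hilbert projective metrics, whose completeness is quoted from [10]. It bounds the Lipschitz constant of $g$ through a $2\times2$ homogeneity matrix and chooses the weights from a Perron vector of the transpose. It then computes the Perron root, checks that it is less than one, and applies Banach's theorem.

This specializes the contraction principle of Gautier, Tudisco and Hein [7, Lemma 3.2 and Theorem 3.1], who also treat weighted Thompson metrics. The principle is extended to maps with a Lipschitz matrix in [6]. A later node and layer model [1, Theorem 3.1] is again analysed through the spectral radius of a $2\times2$ matrix. All proofs of [12, Theorem 4.1] that we know follow this route. The proof below uses none of these steps.

### Elimination and maps of degree less than one

Neither of our ingredients is new. Eliminating one block of variables underlies Boyd's power method for matrix norms [3]. Gautier and Hein [5, Proposition 5] use it for singular vectors of tensors, and theirs is the closest precedent for our reduction. Their Perron–Frobenius theorem assumes weak irreducibility, a connectivity hypothesis that is not available here.

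Order-preserving maps of degree less than one are classical. Thompson [11] and Bushell [4] treat them by contraction. The monotone iteration and the comparison of extremal ratios used below come from Krasnosel'skiĭ's theory of concave operators [9]; see Kennan [8] for related elementary arguments in finite dimension. Our contribution is to observe that these ideas together prove the theorem of [12], for the whole range of exponents and with no connectivity assumption.

## 4. Main results

### 4.1. Existence and uniqueness

**Theorem 4.1.** *Let $\mathcal A\in\mathbb R_{\ge}^{n\times n\times L}$ be nonzero, and let $\alpha,\beta>0$ satisfy $2/\beta<\alpha-1$. If (S) holds, in particular if the layers are undirected, then (2.1) has exactly one solution $(\mathbf x^*,\mathbf t^*)$ in $\mathcal S_{\mathcal A}$. If (S) fails, it has no solution in $\mathcal S_{\mathcal A}$.*

*Proof.* A solution in $\mathcal S_{\mathcal A}$ is itself a pair for which (S) holds, which proves the last claim. Now assume (S) and put
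$$
h(\mathbf x)=f_1\big(\mathbf x,f_2(\mathbf x)\big).
$$
This map is continuous, is order-preserving, and sends $P_{\mathcal I}$ into itself. By (2.2),
$$
h(c\,\mathbf x)=c^{\,p}\,h(\mathbf x)\quad\text{for } c>0,\qquad\text{where } p=\frac{1+2/\beta}{\alpha}<1 .
$$
Also by (2.2), the system (2.1) is equivalent to $h(\mathbf x)\propto\mathbf x$ and $\mathbf t\propto f_2(\mathbf x)$. So it suffices to show that $h(\mathbf x)\propto\mathbf x$ has a solution in $P_{\mathcal I}$, unique up to scaling.

*Existence.* Let $\mathbf e$ be the indicator vector of $\mathcal I$. Since $h(\mathbf e)\in P_{\mathcal I}$ and $p<1$, there are $0<\varepsilon\le R$ with $\varepsilon^{1-p}\mathbf e\le h(\mathbf e)\le R^{1-p}\mathbf e$. Equivalently, $\varepsilon\mathbf e\le h(\varepsilon\mathbf e)$ and $h(R\mathbf e)\le R\mathbf e$. As $h$ preserves order,
$$
\varepsilon\mathbf e\le h(\varepsilon\mathbf e)\le h(h(\varepsilon\mathbf e))\le\cdots\le R\mathbf e .
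$$
This sequence converges to some $\mathbf u\in P_{\mathcal I}$, and $h(\mathbf u)=\mathbf u$ by continuity.

*Uniqueness.* Suppose $h(\mathbf x)=\kappa\mathbf x$ with $\mathbf x\in P_{\mathcal I}$ and $\kappa>0$. Let $m$ and $M$ be the least and greatest of the ratios $x_i/u_i$, $i\in\mathcal I$. Applying $h$ to $m\mathbf u\le\mathbf x\le M\mathbf u$ gives $m^p\mathbf u\le\kappa\mathbf x\le M^p\mathbf u$. At the indices attaining $m$ and $M$, this yields $m^p\le\kappa m$ and $\kappa M\le M^p$. Thus
$$
M^{1-p}\le 1/\kappa\le m^{1-p}.
$$
Since $p<1$, we get $M=m$, that is, $\mathbf x\propto\mathbf u$. $\square$

The second case of the theorem does occur for directed layers.

**Example 4.2.** Take $n=3$, $L=1$ and the directed path $\mathcal A_{121}=\mathcal A_{231}=1$, with all other entries zero. Then $\mathcal I=\{1,2\}$, so every pair in $\mathcal S_{\mathcal A}$ has $x_1,x_2>0$, $x_3=0$ and $t_1=1$. The equations for nodes 1 and 2 read $x_2=\mu x_1^\alpha$ and $0=\mu x_2^\alpha$. No value of $\mu$ satisfies both.

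### 4.2. Convergence of the power iteration

In [12, Theorem 4.4], Banach's theorem also shows that the iterates of $g$ converge at the rate
$$
\rho=\frac{\sqrt{8\alpha+\beta}+\sqrt\beta}{2\alpha\sqrt\beta},
\qquad\text{the positive root of }\ \alpha\rho^2=\rho+2/\beta .
$$
We show that this rate can also be obtained without the metric. The weight $\alpha\rho$ below is taken from [12]. Nothing in this subsection is needed for Theorem 4.1.

For a nonzero $\mathbf y\ge0$, write $N(\mathbf y)=\mathbf y/\|\mathbf y\|_1$.

**Theorem 4.3.** *Let $\mathcal A,\alpha,\beta$ be as in Theorem 4.1, and assume (S). Given $(\mathbf x^{(0)},\mathbf t^{(0)})\in\mathcal S_{\mathcal A}$, set*
$$
a=\frac{\max_{i\in\mathcal I}x^{(0)}_i/x^*_i}{\min_{i\in\mathcal I}x^{(0)}_i/x^*_i},
\qquad
b=\frac{\max_{\ell\in\mathcal J}t^{(0)}_\ell/t^*_\ell}{\min_{\ell\in\mathcal J}t^{(0)}_\ell/t^*_\ell}.
$$
*Then $p<\rho<1$, and for every $k\ge0$ the iterates of $g$ and $h$ satisfy*
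$$
\big\|g^k(\mathbf x^{(0)},\mathbf t^{(0)})-(\mathbf x^*,\mathbf t^*)\big\|_\infty\le\rho^k(\alpha\rho\ln a+\ln b),
\tag{4.1}
$$
$$
\big\|N(h^k(\mathbf x^{(0)}))-\mathbf x^*\big\|_\infty\le p^k\ln a .
\tag{4.2}
$$

*Proof.* The polynomial $\alpha r^2-r-2/\beta$ is negative at $0$ and positive at $1$, so $\rho<1$. Hence $\alpha\rho=1+2/(\beta\rho)>\alpha p>1$.

Suppose $\mathbf w\le\mathbf y\le c\,\mathbf w$ with $\mathbf w\ge0$ nonzero. Then $N(\mathbf y)\ge N(\mathbf w)/c$ and $N(\mathbf w)\ge N(\mathbf y)/c$. The entries of normalized vectors are at most $1$, so
$$
\|N(\mathbf y)-N(\mathbf w)\|_\infty\le1-1/c\le\ln c .
\tag{4.3}
$$

Let $\mathbf u=h(\mathbf u)$ be as in the proof of Theorem 4.1, and let $\mathbf v=f_2(\mathbf u)$. The map $f=(f_1,f_2)$ fixes $(\mathbf u,\mathbf v)$, and $(\mathbf x^*,\mathbf t^*)=(N(\mathbf u),N(\mathbf v))$. Choose $\mathbf y\propto\mathbf x^{(0)}$ and $\mathbf s\propto\mathbf t^{(0)}$ with $\mathbf u\le\mathbf y\le a\mathbf u$ and $\mathbf v\le\mathbf s\le b\mathbf v$. By induction,
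$$
(\mathbf u,\mathbf v)\le f^k(\mathbf y,\mathbf s)\le(a_k\mathbf u,\,b_k\mathbf v),
$$
where $(a_0,b_0)=(a,b)$, $a_{k+1}=(a_kb_k)^{1/\alpha}$ and $b_{k+1}=a_k^{2/\beta}$. The equation for $\rho$ gives
$$
\alpha\rho\ln a_{k+1}+\ln b_{k+1}=(\rho+2/\beta)\ln a_k+\rho\ln b_k=\rho\,(\alpha\rho\ln a_k+\ln b_k).
$$
By (2.2), normalizing the two blocks of $f^k(\mathbf y,\mathbf s)$ produces $g^k(\mathbf x^{(0)},\mathbf t^{(0)})$. Since $a_k,b_k\ge1$ and $\alpha\rho>1$, (4.3) now gives (4.1).

In the same way $\mathbf u\le h^k(\mathbf y)\le a^{p^k}\mathbf u$, and (4.3) gives (4.2). $\square$

**Remark 4.4.** The map $g$ sends any strictly positive pair into $\mathcal S_{\mathcal A}$, so Theorem 4.3 covers such starting points after one step.

For $\mathbf x^{(0)}=N(\mathbf e)$, the constant in (4.2) can be bounded in advance. Indeed $\varepsilon\mathbf e\le\mathbf u\le R\mathbf e$ gives $a\le R/\varepsilon$, and the best choice of $\varepsilon$ and $R$ yields
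$$
\ln a\le\frac1{1-p}\,\ln\frac{\max_{i\in\mathcal I}h(\mathbf e)_i}{\min_{i\in\mathcal I}h(\mathbf e)_i}.
$$

### An explanatory example

We add weights to the disconnected example of [12]. Layer 1 consists of the undirected edge $\{1,2\}$ with weight $w_1>0$. Layer 2 consists of the undirected edge $\{3,4\}$ with weight $w_2>0$. Then
$$
h(\mathbf x)_1^{\alpha}=w_1x_2\,(2w_1x_1x_2)^{1/\beta},
$$
and similarly for the other nodes. Put $d=\beta(\alpha-1)-2$, so that $p<1$ means $d>0$.

If $d>0$, the fixed point of $h$ in $P_{\mathcal I}$ has the value $(2w_\ell^{\beta+1})^{1/d}$ at both ends of the edge in layer $\ell$. The layer scores are proportional to $w_\ell^{(\alpha+1)/d}$.

If $d=0$, suppose $h(\mathbf x)=\kappa\mathbf x$ with $\mathbf x>0$. Multiplying the equations for the two ends of each edge gives $\kappa^{\alpha}=w_\ell(2w_\ell)^{1/\beta}$ for $\ell=1,2$. This is impossible when $w_1\ne w_2$. So the strict inequality in Theorem 4.1 cannot be replaced by $2/\beta\le\alpha-1$.

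## 5. Conclusions

Under (S) and $2/\beta<\alpha-1$, the node centrality of [12] is the normalized fixed point of a single order-preserving map of degree less than one. Its existence and uniqueness need no analysis beyond continuity and the convergence of bounded monotone sequences. The reduction works because $f_2$ does not depend on the layer vector. It does not replace the theory of [7] for general multi-homogeneous maps, in which every block may depend on itself.
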